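\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Throughput Optimality of Single-Destination D-ORCD\\
with Partial Diversity or Unconverged Routing Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study D-ORCD, the distance-vector policy of Bhorkar, Naghshvar and Javidi that relays each packet through the receiver with the least estimated draining time. For one destination, non-interfering links and bounded i.i.d.\ arrivals, it is known to be throughput optimal under two conditions: every neighbor may act as a relay (full diversity), and the routing tables converge in every computation cycle.

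We show that either condition can be dropped. With converged tables and at most $M$ candidate relays, D-ORCD is throughput optimal among all policies obeying that limit, for every $M\ge1$. With full diversity, it is throughput optimal under any asynchronous updates of bounded lag. Both conditions can be dropped if one constant in the link cost is raised to an explicit threshold; without this change, a five-node network can be unstable. With converged tables or the raised constant, we also bound the mean backlog at distance $\epsilon$ from a single-bottleneck boundary point of the stability region. It is $O(1/\epsilon)$, and with full diversity it is within an additive $O(\log(1/\epsilon))$ of the minimum over all policies. Finally, we show that D-ORCD is not throughput optimal with two destinations.
\end{abstract}

\section{Introduction}

In opportunistic routing, the relay of a packet is chosen after it is known which nodes have received it. Ranking the receivers by a fixed distance to the destination \cite{ExOR,Lott} gives short routes but can overload them. Ranking them by backlog \cite{TE,NU} gives maximal throughput but lets packets wander. Opportunistic routing with congestion diversity (ORCD) ranks them by a distance in which the backlogs are the costs. Naghshvar, Zhuang and Javidi \cite{NZJ} proved that centralized ORCD is throughput optimal. Bhorkar, Naghshvar and Javidi \cite[Theorem~1]{BNJ} extended this to the distributed protocol D-ORCD, for a single destination.

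That theorem has two hypotheses. First, there is no limit $M$ on the number of neighbors that acknowledge a packet. Second, the computation cycle is long enough for the distributed Bellman--Ford iteration to reach its fixed point. Both are costly, and the main simulations in \cite{BNJ} use $M=4$ and one round of messages per cycle. A limit on $M$ was also considered in \cite{NJ}, and the case $M=1$ is essentially the protocol implemented in \cite{CDP}. We know of no stability proof for these variants, and of no result comparing the delay of D-ORCD with the optimal delay.

This paper gives the following results in the model of \cite{BNJ}, which has one destination, no interference, perfect acknowledgments and bounded i.i.d.\ arrivals.
\begin{itemize}
\item Either hypothesis can be removed (Theorem~\ref{thm:main}). Under a limit $M$, optimality is relative to all policies with the same limit. Both can be removed if the constant added to the backlog in the link cost is large enough. In each case the backlog has a bounded exponential moment.
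\item With converged tables or the larger constant, the mean backlog is $O(1/\epsilon)$ at distance $\epsilon$ from a single-bottleneck boundary point. If diversity is also full, it is optimal up to an additive $O(\log(1/\epsilon))$ (Theorem~\ref{thm:delay}). The network is fixed in these bounds.
\item Without the larger constant, the two hypotheses cannot be removed together (Proposition~\ref{prop:loop}). The restriction to one destination cannot be removed either (Proposition~\ref{prop:two}).
\end{itemize}

The main difficulty is partial diversity. With full diversity, the best action of a node depends only on the \emph{order} of its neighbors, and the Lyapunov function of \cite{NZJ,BNJ} is built from such orders. Under a limit $M$, a node must weigh a reliable link to a congested neighbor against a poor link to an idle one, so the order is not enough. We use a different function: the total backlog minus the arrival-weighted sum of the congestion measures. An exponential inequality (Lemma~\ref{lem:key}) shows that it decreases on the fluid scale for every $M$.

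Several earlier works are close to this one in method. Cominetti, Correa and Olver \cite{CCO} used a potential of the same form, travel time minus queue volume, for Nash flows over time. Their model is deterministic, has a queue on each edge, and has users who foresee future delays. Lemma~\ref{lem:key} is in the spirit of Bramson's entropy estimates \cite{Bramson} for fixed routes. We also use fluid limits \cite{Dai}, Hajek's exponential drift argument \cite{Hajek}, and the heavy-traffic drift method of Eryilmaz and Srikant \cite{ES}. Damping shortest-path routing by an additive bias is a classical idea \cite{Bertsekas}. Other policies that combine paths with backlogs select routes at the source \cite{Leonardi,XJ}, price them by virtual queues \cite{SM}, or add a path term to backpressure \cite{CYL}. Heavy-traffic optimality under resource pooling is known for maximum pressure policies \cite{DL}. Those results do not cover the hop-by-hop rule studied here.

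Section~\ref{sec:design} describes the model and the policy, and Section~\ref{sec:timing} the timing of its updates. Section~\ref{sec:examples} presents the two unstable examples. Section~\ref{sec:theory} states the guarantees and Section~\ref{sec:end} concludes. The proofs are in the Appendix.

\section{Opportunistic Routing with Congestion Diversity}
\label{sec:design}

\subsection{Network Model}

The nodes are $1,\dots,D$. Except in Proposition~\ref{prop:two}, all packets are destined for node $D$, where they leave. Put $n=D-1$. Vectors have coordinates $1,\dots,n$, and their $D$th coordinate is read as $0$. We write $|\cdot|$ for the $\ell_1$ norm, $\one_U$ for the indicator vector of a set $U$, and $\one$ for the all-ones vector.

Node $i$ holds $Q_i(t)$ packets at the start of slot $t$, and $Q(0)$ is arbitrary but fixed. At the end of the slot it gets $A_i(t)\le A_{\max}$ new packets, with mean $\lambda_i$. If it transmits in slot $t$, the other nodes that receive the packet form the set $S_i(t)$. The collection $(A_i(t),S_i(t))_{i\le n}$ has the same law in every slot. It is independent of the history $\mathcal F_t$, which includes all choices made before the transmissions of slot $t$. Dependence within a slot is allowed.

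Let $p_{ij}=\Pr(j\in S_i)$, and call $j$ a neighbor of $i$ if $p_{ij}>0$. Let $\pmin$ be the least positive $p_{ij}$. Every node is assumed to have a directed path to $D$.

Under a policy with \emph{diversity} $M\ge1$, a nonempty node may name at most $M$ neighbors and transmit one packet. It then hands the packet to a named neighbor that received it, or keeps it. Diversity is \emph{full} if no node has more than $M$ neighbors. In one slot, each backlog changes by at most $\Delta=n+A_{\max}$.

\subsection{Priority Lists and Partial Diversity}

A \emph{list} $a$ at node $i$ is a nonempty sequence of at most $M$ distinct neighbors. The packet goes to the first entry that receives it, and stays at $i$ if there is none. Let $P_a(j)$ be the probability that it goes to $j\ne i$, and let $\sigma_a=\sum_jP_a(j)\in[\pmin,1]$. The set $\mathcal A_i$ of \emph{actions} at $i$ consists of the lists and an idle action $o_i$, with $P_{o_i}=0$. Actions of different nodes are regarded as distinct. Define
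\[
G_a(v)=\sum_jP_a(j)(v_i-v_j)\quad(a\in\mathcal A_i),
\qquad H_i(v)=\max_{a\in\mathcal A_i}G_a(v).
\]
Thus $G_a(v)$ is the mean decrease of $v\cdot Q$ caused by action $a$.

If the entries of $a$ lie in a set $B$ of at most $M$ neighbors, then for any real $z$ and real vector $y$,
\begin{equation}\label{eq:sort}
\sum_jP_a(j)(z-y_j)\le\E\max_{j\in S_i\cap B}[z-y_j]^+ ,
\end{equation}
where an empty maximum is $0$. This bound holds outcome by outcome, for any relaying rule confined to $B$. It is attained by listing $\{j\in B:y_j<z\}$ in increasing order of $y_j$, or by idling if that set is empty. In particular, with full diversity,
\begin{equation}\label{eq:full}
H_i(v)=\E\max_{j\in S_i}[v_i-v_j]^+,\qquad
H_i(\one_U)=\mathbf 1_{\{i\in U\}}\Pr(S_i\not\subseteq U).
\end{equation}

\subsection{Congestion Measure Computations}

For a cost $c\ge0$, a vector $y$ and a list $a$ at node $i$, put
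\[
F_a(c,y)=\frac{c+\sum_jP_a(j)y_j}{\sigma_a},\qquad
F_i(c,y)=\min_{\text{lists $a$ at $i$}}F_a(c,y),
\]
with $0\cdot\infty=0$. Node $i$ has a recent reading $\bar Q_i$ of its backlog and the measures $\tilde V_j$ advertised by its neighbors. It computes
\begin{equation}\label{eq:update}
V_i=F_i(\kappa+\bar Q_i,\tilde V)
\end{equation}
and transmits with a minimizing list whenever it has a packet. Ties are broken arbitrarily. We call $\kappa>0$ the \emph{bias}.

For finite $y$, the number $z=F_i(c,y)$ is the unique solution of
\begin{equation}\label{eq:dual}
\max_{\text{lists }a}\ \sum_jP_a(j)(z-y_j)=c,
\end{equation}
and the lists attaining this maximum are the minimizers of $F_a(c,y)$. By \eqref{eq:sort}, the packet therefore goes to the named receiver of least measure, provided that measure is below $V_i$. With $\kappa=1$, \eqref{eq:update} is the local plus downstream draining time of \cite{BNJ}, including its partial diversity version. The priority set there is defined implicitly in terms of $V_i$; we take that relation to be solved exactly.

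\section{Implementation Details: Timing of the Updates}
\label{sec:timing}

Fix an integer $\tau\ge1$, the \emph{lag}. A \emph{reading} of queue $i$ at time $t$ is any weighted average of $Q_i(t-\tau),\dots,Q_i(t)$.

\subsection{Converged Tables}

For a vector $q$ with positive entries, let $V^*(q)$ be the solution of $V_i^*=F_i(q_i,V^*)$, $i\le n$ (see Lemma~\ref{lem:central}).

\begin{definition}
D-ORCD is \emph{converged} if, for $t\ge\tau$, the list of node $i$ in slot $t$ minimizes $F_a(q_i,V^*(q))$, where $q=\kappa\one+\bar Q$ for some vector $\bar Q$ of readings at time $t$.
\end{definition}

This is the situation analyzed in \cite{BNJ}. It can be enforced by freezing the readings at the start of each cycle, resetting the temporary measures to $+\infty$, and running $D$ rounds of \eqref{eq:update}. Without the reset, the number of rounds needed can grow with the backlog, because measures that are too low may rise only slowly around a loop.

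\subsection{Free-Running Tables}

\begin{definition}
D-ORCD is \emph{free-running} if the following hold. For $t\ge\tau$, the measure $V_i(t)$ held by node $i$ satisfies \eqref{eq:update} with a reading at time $t$ and with $\tilde V_j=V_j(s_j)$ for some $s_j\in[t-\tau,t-1]$. For $t\ge2\tau$, the list of node $i$ in slot $t$ attains the minimum defining $V_i(s)$ for some $s\in[t-\tau,t]$. Earlier measures are arbitrary in $[0,\infty]$, and earlier lists are arbitrary.
\end{definition}

A node need not recompute in every slot: between updates, its data simply grow older. The definition covers any fixed cycle length, one message round per cycle, unsynchronized clocks, and bounded runs of lost control packets. The delays may depend on the node, the time and the history.

\section{Canonical Examples}
\label{sec:examples}

Two examples show what a general guarantee must exclude. Both are proved in Appendix~\ref{app:examples}.

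\subsection{Partial Diversity Together with Slow Updates}

Take five nodes, with destination $5$ and only the links
\[
p_{15}=\tfrac23,\qquad p_{34}=\tfrac13,\qquad p_{12}=p_{23}=p_{31}=p_{43}=1 .
\]
Node $1$ has Bernoulli arrivals of rate $\lambda_1$, independent of the links, and there is no other traffic. The direct link supports every $\lambda_1<2/3$. Let $M=1$ and $\kappa=1$. Every $T$ slots, all nodes apply \eqref{eq:update} once, using their current backlogs and the measures of the previous cycle. The network starts empty, with the measures of nodes $1,\dots,4$ equal to $+\infty$.

\begin{proposition}\label{prop:loop}
If $1/3<\lambda_1<2/3$ and $T$ is even and large enough, then $Q_1(t)$ grows linearly with positive probability.
\end{proposition}

The cause is an outdated low measure that circulates between nodes $3$ and $4$. In every other cycle it draws node $1$ away from its direct link.

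\subsection{Two Destinations}

With several destinations, the measure of \cite{BNJ} at node $i$ for destination $d$ is
\begin{equation}\label{eq:multi}
V_i^d=\frac{\kappa}{\sigma_i^d}+\sum_{d'}\frac{\bar Q_i^{d'}}{\sigma_i^{d'}}
+\sum_j\frac{P_i^d(j)}{\sigma_i^d}\,\tilde V_j^d ,
\end{equation}
with $\kappa=1$. Here $P_i^d$ and $\sigma_i^d$ refer to the list used for $d$. A node with no path to $d$ has measure $+\infty$ for $d$ and is not used as a relay for it.

Fix $\ell\ge6$. A source has perfect links to two relays $b_1,b_2$. For $k=1,2$, a separate directed path of $\ell$ perfect links leads from $b_k$ to destination $d_k$. The only other links are $b_1\to d_2$ and $b_2\to d_1$, each with success probability $1/(\ell-1)$. There are $D=2\ell+3$ nodes. In each slot at most one packet arrives at the source, independently of the links, and it is for $d_k$ with probability $\nu$, $k=1,2$. The perfect paths support every $\nu\le1/2$.

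\begin{proposition}\label{prop:two}
Suppose that each node computes and advertises its two measures together, on a deterministic schedule of bounded lag. For every $M$ and $\kappa$, the mean backlog under \eqref{eq:multi} grows linearly if $\nu>4/(D-5)$.
\end{proposition}

\section{Theoretical Guarantees}
\label{sec:theory}

We return to the single-destination model of Section~\ref{sec:design}.

\begin{definition}
A policy \emph{stabilizes} the network if $\sup_t\E|Q(t)|<\infty$.
\end{definition}

The definition in \cite{BNJ} also mentions ergodicity. We omit it because our update schedules need not be stationary.

\begin{definition}
Let
\[
\mathfrak S_M=\Big\{\lambda\in\R_+^n:\ \lambda\cdot v\le\sum_iH_i(v)\ \text{ for all }v\in\R_+^n\Big\}.
\]
A rate vector $\lambda$ is \emph{admissible} if $\lambda+\epsilon_0\one\in\mathfrak S_M$ for some $\epsilon_0>0$. A policy is \emph{throughput optimal for diversity $M$} if it stabilizes the network whenever $\lambda$ is admissible.
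\end{definition}

The name is justified by a standard observation (cf.\ \cite{NU}).

\begin{fact}
If any policy with diversity $M$ stabilizes the network, then $\lambda\in\mathfrak S_M$.
\end{fact}

Indeed, by \eqref{eq:sort}, $\E[v\cdot Q(t)]$ increases by at least $\lambda\cdot v-\sum_iH_i(v)$ in every slot under any such policy.

\begin{theorem}\label{thm:main}
Consider the single-destination model of Section~\ref{sec:design}, with any lag $\tau$. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] D-ORCD is converged; $M\ge1$ and $\kappa>0$ are arbitrary.
\item[(b)] D-ORCD is free-running and $\kappa\ge1+\tau\Delta(1+n/\pmin)$; $M\ge1$ is arbitrary.
\item[(c)] D-ORCD is free-running and diversity is full; $\kappa>0$ is arbitrary.
\end{itemize}
Then D-ORCD is throughput optimal for diversity $M$. Moreover, for each admissible $\lambda$ there is $\theta>0$ such that $\sup_t\E e^{\theta|Q(t)|}<\infty$ from every initial state.
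\end{theorem}

The setting of \cite[Theorem~1]{BNJ} is case (a) with $M=D$ and $\kappa=1$. Cases (a) and (c) both allow the original bias $\kappa=1$.

We next consider delay. For a process $X$, write $\avg X=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E X(t)$. By Little's law, comparing mean delays amounts to comparing $\avg{|Q|}$.

\begin{definition}
A point $\lambda^*\in\mathfrak S_M$ has a \emph{single bottleneck} $v$ if $v$ is the only vector in $\R^n_+$ with $\max_iv_i=1$ and $\lambda^*\cdot v=\sum_iH_i(v)$.
\end{definition}

The set $\mathfrak S_M$ is a polytope, and this condition holds in the relative interior of every facet not contained in a coordinate hyperplane.

\begin{theorem}\label{thm:delay}
Assume (a) or (b) of Theorem~\ref{thm:main}, and let $\lambda^*$ have a single bottleneck $v$. There are $C,\rho>0$, depending only on the channel law, $M$, $\tau$, $\kappa$, $A_{\max}$ and $\lambda^*$, with the following property. Let $\lambda$ be admissible with $|\lambda-\lambda^*|\le\rho$, and put $\epsilon=v\cdot(\lambda^*-\lambda)>0$. Then under D-ORCD,
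\[
\avg{|Q|}\le C/\epsilon .
\]
If diversity is full, then $v=\one_U$ for some set $U$. With $\xi=\sum_{i\in U}(A_i-\mathbf 1_{\{S_i\not\subseteq U\}})$, D-ORCD then satisfies
\[
\avg{|Q|}\le\frac{\Var\xi}{2\epsilon}+C\log\frac1\epsilon,
\]
whereas every policy has $\avg{|Q|}\ge\dfrac{\Var\xi}{2\epsilon}-\dfrac n2$.
\end{theorem}

\begin{remark}
With partial diversity, the total backlog can increase for a long time. Let $D=3$, $M=1$, $p_{12}=1$, $p_{13}=p_{23}=1/4$ and $\lambda=(0.4,0)$. This rate is admissible, since $0.4<7/16$. While $Q_1$ is much larger than $Q_2$, node $1$ sends everything to node $2$, and packets leave at rate at most $1/4$. So the total backlog, which serves as the Lyapunov function in case (c), cannot do so in cases (a) and (b).
\end{remark}

\section{Conclusions and Discussions}
\label{sec:end}

For one destination, D-ORCD remains throughput optimal when either the number of candidate relays is limited or the tables do not converge. With a large enough bias, it tolerates both at once. The examples show that the original protocol has no such guarantee when both occur, or when there are two destinations.

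Our constants come partly from a compactness argument, and we claim nothing about their growth with $D$. We have not proved Theorem~\ref{thm:delay} in case (c), or at boundary points with several bottlenecks. As in the theorem of \cite{BNJ}, interference is not modeled.

\appendix

Throughout, $a_i(t)$ is the action of node $i$ in slot $t$: its list if $Q_i(t)>0$, and $o_i$ otherwise. For every vector $h$,
\begin{equation}\label{eq:mean}
\E[h\cdot(Q(t+1)-Q(t))\mid\mathcal F_t]=\lambda\cdot h-\sum_iG_{a_i(t)}(h).
\end{equation}

\subsection{Relationship to the Centralized Measure}

A \emph{profile} $\pi$ assigns a list $a_i$ to each node $i\le n$. It is \emph{acyclic} if the arcs from each node to the entries of its list form no cycle. Such profiles exist, since every node has a path to $D$. For acyclic $\pi$, the equations $V_i=F_{a_i}(q_i,V)$ have the unique solution
\[
V_i^\pi(q)=\sum_j\Gamma^\pi_{ij}q_j ,
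\]
where $\Gamma^\pi_{ij}$ is the probability that a packet starting at $i$ visits $j$, divided by $\sigma_{a_j}$. Thus $0\le\Gamma^\pi_{ij}\le1/\pmin$ and $\Gamma^\pi_{ii}\ge1$. For $q\in\R^n_+$, define $V_i^*(q)=\min_\pi V_i^\pi(q)$, the minimum being over acyclic profiles. Then $V^*$ is linear on each of finitely many polyhedral cones covering $\R^n_+$, and
\begin{equation}\label{eq:lip}
V_i^*(q)\ge q_i,\qquad |V_i^*(q)-V_i^*(q')|\le|q-q'|/\pmin .
\end{equation}
The next lemma is standard dynamic programming (cf.\ \cite{Lott}).

\begin{lemma}\label{lem:central}
Let $q\in\R_+^n$.
\begin{itemize}
\item[(i)] If $H_i(v)\le q_i$ for all $i$, then $v\le V^*(q)$.
\item[(ii)] $V_i^*(q)=F_i(q_i,V^*(q))$ and $H_i(V^*(q))=q_i$ for all $i$.
\item[(iii)] If all $q_i>0$, this fixed point is unique and equals $V^\pi(q)$ for one acyclic $\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypothesis of (i) gives $v_i\le F_a(q_i,v)$ for every list $a$ at $i$. Induction along an acyclic profile $\pi$ gives $v\le V^\pi(q)$, which proves (i).

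Let all $q_i>0$. The map $v\mapsto(F_i(q_i,v))_i$ is continuous and sends the box $[0,V^\pi(q)]$ into itself, for any acyclic $\pi$. So it has a fixed point. At any fixed point $v$, \eqref{eq:dual} gives $H_i(v)=q_i>0$. By \eqref{eq:sort}, this maximum is attained by a list whose entries all have $v_j<v_i$. These lists form an acyclic profile $\pi$ with $v=V^\pi(q)\ge V^*(q)$. With (i), we get $v=V^*(q)$. This proves (iii), and (ii) extends to all $q\in\R^n_+$ by continuity.
\end{proof}

Define the \emph{regret} of an action $a\in\mathcal A_i$ by
\[
r_a(q)=q_i-G_a(V^*(q))\ge0 .
\]
Then $r_{o_i}(q)=q_i$, and for a list, $r_a(q)=\sigma_a[F_a(q_i,V^*(q))-F_i(q_i,V^*(q))]$.

\begin{lemma}\label{lem:track}
There is a constant $R$, independent of the initial state and of the arrival law (given $A_{\max}$), such that the following hold on every sample path for $t\ge t_0$. Here $t_0$ is deterministic and may depend on $Q(0)$.
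\begin{itemize}
\item[(i)] In cases (b) and (c), $V_i(t)\le V_i^*(Q(t))+R$.
\item[(ii)] In case (b), $V_i(t)\ge V_i^*(Q(t))$.
\item[(iii)] In cases (a) and (b), $r_{a_i(t)}(Q(t))\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix $t\ge n\tau$ and put $q=Q(t)+(\kappa+n\tau\Delta)\one$. This vector dominates all costs used in \eqref{eq:update} at times in $[t-(n-1)\tau,t]$. Take $\pi$ from Lemma~\ref{lem:central}(iii). Order the nodes $i_1,\dots,i_n$ so that the list of $i_k$ uses only $D,i_1,\dots,i_{k-1}$. By induction on $k$, we have $V_{i_k}(s)\le V^*_{i_k}(q)$ for all $s\in[t-(n-k)\tau,t]$. Now apply \eqref{eq:lip}.

(ii) Let $e(t)=\max_i[V_i^*(Q(t))-V_i(t)]^+$ and $\bar e=\max_{t-\tau\le s<t}e(s)$. The data defining $V_i(t)$ satisfy
\[
\kappa+\bar Q_i\ge Q_i(t)+\kappa-\tau\Delta,\qquad
\tilde V_j\ge V_j^*(Q(t))-n\tau\Delta/\pmin-\bar e .
\]
Raising $c$ by $\alpha\ge0$ raises $F_a(c,y)$ by at least $\alpha$. Lowering each $y_j$ by at most $\beta$ lowers it by at most $\beta$. The bound on $\kappa$ therefore gives $V_i(t)\ge V_i^*(Q(t))+1-\bar e$, that is, $e(t)\le[\bar e-1]^+$. For $s<\tau$ we have $e(s)\le(|Q(0)|+n\tau\Delta)/\pmin$. Hence $e$ vanishes after a deterministic time.

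(iii) An idle node has regret $Q_i(t)=0$. Otherwise its list minimizes $F_a(c,y)$ for data $(c,y)$ within a bounded distance of $(Q_i(t),V^*(Q(t)))$. This follows from \eqref{eq:lip} in case (a), and from \eqref{eq:lip}, (i) and (ii) in case (b). Each $F_a$ is Lipschitz, so the regret is bounded.
\end{proof}

\subsection{The Lyapunov Function and Proof of Theorem~\ref{thm:main}}

Fix $\lambda^*\in\mathfrak S_M$ and define
\[
\Phi(q)=|q|-\lambda^*\cdot V^*(q).
\]
Since $|q|=\sum_iH_i(V^*(q))$, the definition of $\mathfrak S_M$ gives $\Phi\ge0$.

\begin{lemma}\label{lem:drift}
In cases (a) and (b), let $L=\Phi$. In case (c), assume that $\lambda^*$ is admissible and let $L(q)=|q|$. There are $\theta,\rho,C>0$ such that
\[
\limsup_{t\to\infty}\E e^{\theta L(Q(t))}\le C
\]
for every initial state and every arrival law bounded by $A_{\max}$ with $|\lambda-\lambda^*|\le\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
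Take $\lambda^*=\lambda$. As $\lambda+\epsilon_0\one\in\mathfrak S_M$, we have $\Phi(q)\ge\epsilon_0|V^*(q)|\ge\epsilon_0|q|$. The theorem follows from Lemma~\ref{lem:drift}, because $|Q(t)|$ is bounded at each fixed $t$.
\end{proof}

We now give the inequality behind Lemma~\ref{lem:drift}. A \emph{mixture} is a family $x=(x_a)$ of nonnegative numbers with $\sum_{a\in\mathcal A_i}x_a=1$ for each $i$. Its \emph{velocity} $g(x)\in\R^n$ is defined by
\begin{equation}\label{eq:vel}
g(x)\cdot h=\lambda^*\cdot h-\sum_ax_aG_a(h)\qquad\text{for all }h\in\R^n .
\end{equation}
Taking $h=V^*(q)$ gives
\begin{equation}\label{eq:id}
\sum_ax_ar_a(q)=\Phi(q)+g(x)\cdot V^*(q).
\end{equation}
In the next lemma, $w$ will be the velocity of $V^*$, so that the left side is the derivative of $\Phi$.

\begin{lemma}\label{lem:key}
Let $x$ be a mixture, $g=g(x)$ and $w\in\R^n$. Suppose that $G_a(w)=g_i$ whenever $a\in\mathcal A_i$ and $x_a>0$. Then
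\[
\sum_ig_i-\lambda^*\cdot w\le-\sum_ie^{-w_i}\big(e^{g_i}-1-g_i\big).
\]
\end{lemma}

\begin{proof}
Put $h_j=1-e^{-w_j}$, so that $h_D=0$ and $h\le w$. Let $a\in\mathcal A_i$ with $x_a>0$. Let $J$ be the random node to which action $a$ sends the packet, with $J=i$ if nothing moves. Then $\E[w_i-w_J]=G_a(w)=g_i$, and Jensen's inequality gives
\[
G_a(h)=e^{-w_i}\,\E\big[e^{w_i-w_J}-1\big]\ge e^{-w_i}(e^{g_i}-1).
\]
Insert this in \eqref{eq:vel} and use $\lambda^*\cdot h\le\lambda^*\cdot w$:
\[
\sum_ig_i(1-e^{-w_i})\le\lambda^*\cdot w-\sum_ie^{-w_i}(e^{g_i}-1).
\]
Rearranging gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:drift}}

\emph{Step 1: constants and a pathwise claim.}
Choose $K\ge1$ so that $L(Q(t))$ changes by at most $K-1$ per slot. For a set $\mathcal B$ of actions, the velocities of the mixtures supported in $\mathcal B$ form a compact set. There are finitely many $\mathcal B$. So there is $\gamma>0$ such that each of these sets either contains $0$ or lies in $\{|g|\ge\gamma\}$. In cases (a) and (b), define $\delta>0$ by
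\[
2\delta=e^{-n\Delta/\pmin}\inf_{|g|\ge\gamma}\sum_i(e^{g_i}-1-g_i).
\]
In case (c), put $2\delta=\epsilon_0$, where $\lambda^*+\epsilon_0\one\in\mathfrak S_M$.

Let $Z$ be the martingale obtained from $Q$ by subtracting the conditional mean of each increment. Call a window $[t,t+N]$ \emph{typical} if $|Z(s)-Z(t)|\le N^{2/3}$ throughout it. The increments of $Z$ are bounded. By Kolmogorov's inequality, the window is atypical with probability $O(N^{-1/3})$ given $\mathcal F_t$, uniformly in the history and the arrival law.

We claim that for all large $N$, whenever $|\lambda-\lambda^*|\le1/N$ and $t\ge t_0$, every typical window with $L(Q(t))\ge KN$ satisfies
\begin{equation}\label{eq:claim}
L(Q(t+N))-L(Q(t))\le-\delta N .
\end{equation}

\emph{Step 2: passage to a limit.}
Suppose not. Take violating windows with $N\to\infty$; their starting times, initial states, schedules and arrival laws may differ. Write time as $t+Nu$ with $u\in[0,1]$, and interpolate all sequences linearly.

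Consider the increments since time $t$, divided by $N$, of three quantities: $Q$, $V^*(Q)$, and the number of uses of each action $a$. They are uniformly Lipschitz in $u$. Along a subsequence they converge uniformly to Lipschitz functions, whose derivatives we denote by $g$, $w$ and $x_a$.

The functions $r_a(Q(t+Nu))/N$ and $L(Q(t+Nu))/N$ are nonnegative and uniformly Lipschitz. Along a further subsequence, each converges uniformly either to a Lipschitz function or to $+\infty$. Call the limits $\hat r_a$ and $\hat L$. Then $\hat q_i=\hat r_{o_i}$ is the limit of $Q_i/N$, and $\hat L\ge1$ by the choice of $K$.

By \eqref{eq:mean} and typicality, for almost every $u\in(0,1)$ all the derivatives exist, $x$ is a mixture, and $g=g(x)$. Also $|w_i|\le n\Delta/\pmin$ by \eqref{eq:lip}. Fix such a $u$. We will show that
\begin{equation}\label{eq:goal}
\sum_ig_i-\lambda^*\cdot w\le-2\delta\ \text{ in cases (a), (b)},\qquad
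\sum_ig_i\le-2\delta\ \text{ in case (c)}.
\end{equation}
Integrating over $u$ shows that $[L(Q(t+N))-L(Q(t))]/N$ has a limit at most $-2\delta$. This contradicts the choice of the windows.

\emph{Step 3: cases (a) and (b).}
Let $\mathcal B=\{a:x_a(u)>0\}$ and take $a\in\mathcal B\cap\mathcal A_i$. If $\hat r_a(u)>0$, then for large $N$ the regret of $a$ exceeds $R$ on a fixed neighborhood of $u$. By Lemma~\ref{lem:track}(iii), $a$ is not used there, contrary to $x_a(u)>0$. So $\hat r_a(u)=0$. Hence $\hat r_a$ is finite and has a minimum at $u$, and its derivative $g_i-G_a(w)$ vanishes there. This is the hypothesis of Lemma~\ref{lem:key}.

Suppose that some mixture $x'$ supported in $\mathcal B$ had velocity $0$. By \eqref{eq:id}, $\Phi=\sum_{a\in\mathcal B}x'_ar_a$ on all of $\R^n_+$. Then $\hat L(u)=0$, which is false. Therefore $|g|\ge\gamma$, and Lemma~\ref{lem:key} gives \eqref{eq:goal}.

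\emph{Step 4: case (c).}
Here the tables may be far from $V^*$, but they still identify one cut. Let $Y=\{i:\hat q_i(u)>0\}$, which is nonempty since $\hat L\ge1$. Let $U$ be the set of nodes $i\ne D$ such that every path from $i$ to $D$ meets $Y$. Then $Y\subseteq U$, and every neighbor of a node in $U\setminus Y$ lies in $U$.

Let $\mathcal T_\eta$ be the set of slots within $\eta N$ of $t+Nu$. Choose $0<\eta<\min\{u,1-u\}$ so that, for large $N$, we have $Q_i\ge\eta N$ on $\mathcal T_\eta$ for all $i\in Y$. Let $s_0$ be the first slot of $\mathcal T_\eta$. We show by induction on $k\ge0$ that
\[
V_i(s)\ge\min\{\eta N,k\kappa\}\qquad\text{for }i\in U,\ s\in\mathcal T_\eta,\ s\ge s_0+k\tau .
\]
The case $k=0$ is trivial. For $k\ge1$, use $F_i(c,y)\ge c+\min_jy_j$, the minimum being over the neighbors of $i$. If $i\in Y$, then $c\ge\eta N$. If $i\in U\setminus Y$, then $c\ge\kappa$ and the induction hypothesis applies to every neighbor.

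So, with $\beta=\min\{\eta,\kappa\eta/(3\tau)\}$ and $N$ large, all nodes of $U$ have measure at least $\beta N$ on $\mathcal T_{\eta/2}$.

A node $j\notin U$ has a path to $D$ that avoids $Y$. Using one-entry lists along it in Lemma~\ref{lem:central}(ii) gives $V_j^*(q)\le\sum_{k\notin Y}q_k/\pmin$. By Lemma~\ref{lem:track}(i),
\[
V_j(s)\le n\Delta\eta'N/\pmin+o(N)\qquad\text{for }s\in\mathcal T_{\eta'} .
\]
Fix $\eta'\le\eta/2$ so small that this is below $\beta N$ for large $N$.

Every list used during $\mathcal T_{\eta'/2}$ was therefore computed from values $z$ and $y_j$ that are at least $\beta N$ for nodes in $U$ and below $\beta N$ for the other nodes. Diversity is full, so by \eqref{eq:dual} the list attains equality in \eqref{eq:sort} with $B$ the whole neighborhood. It must then attain equality for almost every outcome. Hence a node of $Y$, which is nonempty in these slots, sends its packet out of $U$ whenever $S_i\not\subseteq U$. No node outside $U$ sends a packet into $U$. Nodes of $U\setminus Y$ have no link leaving $U$.

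By \eqref{eq:full}, every action used by node $i$ in these slots thus has $G_a(\one_U)=H_i(\one_U)$. Consequently
\[
g\cdot\one_U=\lambda^*\cdot\one_U-\sum_iH_i(\one_U)\le-\epsilon_0 .
\]
For $j\notin U$, the function $\hat q_j$ has a minimum at $u$, so $g_j=0$. This proves \eqref{eq:goal}, and with it \eqref{eq:claim}.

\emph{Step 5: exponential moments.}
We follow \cite{Hajek}. Fix $N$ so large that \eqref{eq:claim} holds and a window is atypical with conditional probability at most $\delta/(2K+2\delta)$. Put $\rho=1/N$ and $X=L(Q(t+N))-L(Q(t))$, for $t\ge t_0$. Then $|X|\le KN$, and $\E[X\mid\mathcal F_t]\le-\delta N/2$ on the event $\{L(Q(t))\ge KN\}$.

Choose $\theta>0$ with $\theta(K+\delta)N\le1$ and $\theta K^2N\le\delta/4$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\E[e^{\theta X}\mid\mathcal F_t]\le1-\theta\delta N/4$ on that event. Off it, $\theta L(Q(t+N))\le2$. Hence
\[
\E e^{\theta L(Q(t+N))}\le(1-\theta\delta N/4)\,\E e^{\theta L(Q(t))}+e^2 .
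\]
Iterating gives the lemma with $C=4e^2/(\theta\delta N)$. \qed

\subsection{Proof of Theorem~\ref{thm:delay}}

We apply Lemma~\ref{lem:drift} at the boundary point $\lambda^*$, taking $\rho\le1/3$, so that $\epsilon\le1/3$. Below, $C$ denotes constants that do not depend on the arrival law.

\emph{Step 1: the zeros of $\Phi$.}
Put $q^*=(H_i(v))_i$. If $\Phi(q)=0$, then $V^*(q)$ gives equality in the definition of $\mathfrak S_M$. So $V^*(q)=\alpha v$ for some $\alpha\ge0$, and $q=\alpha q^*$ by Lemma~\ref{lem:central}(ii). Conversely, Lemma~\ref{lem:central}(i) gives $V^*(q^*)\ge v$. Hence $q^*\ne0$ and $\Phi(q^*)\le|q^*|-\lambda^*\cdot v=0$. Thus $\Phi$ vanishes exactly on the ray through $q^*$, and $V^*(q^*)=v$. By \eqref{eq:lip}, $q^*\le v$, and so $v\cdot q^*>0$.

Let $f\ge0$ be linear on each of finitely many polyhedral cones covering $\R^n_+$. A linear function that vanishes on the zeros of $f$ is at most $Cf$, as one checks on the finitely many generators of the cones. This gives
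\begin{align}
|q|&\le C\,(\Phi(q)+v\cdot q),\label{eq:c1}\\
|q|&\le C\,(\Phi(q)+r_a(q))\qquad\text{if }r_a(q^*)>0,\label{eq:c2}\\
\textstyle\sum_{i:v_i=0}q_i&\le C\,\Phi(q).\label{eq:c3}
\end{align}

\emph{Step 2: the workload.}
Let $W(t)=v\cdot Q(t)$, $X(t)=W(t+1)-W(t)$, and $I(t)=\sum_ir_{a_i(t)}(q^*)$. Then $0\le I\le C$. By \eqref{eq:mean} and $\lambda^*\cdot v=|q^*|$,
\[
\E[X(t)\mid\mathcal F_t]=I(t)-\epsilon .
\]
By Theorem~\ref{thm:main}, $\E W$ and $\E W^2$ are bounded in $t$. Averaging their increments gives
\begin{equation}\label{eq:bal}
\avg I=\epsilon,\qquad 2\epsilon\avg W\le\avg{X^2}+2\avg{WI}.
\end{equation}
If $t\ge t_0$ and $I(t)>0$, some action in use has $r_a(q^*)>0$. Then \eqref{eq:c2} and Lemma~\ref{lem:track}(iii) give $W\le C(1+\Phi)$, where $\Phi=\Phi(Q(t))$. For any $y\ge0$ it follows that
\[
WI\le C(1+y)I+C[\Phi-y]^+\le C(1+y)I+Ce^{\theta(\Phi-y)} .
\]
Take $y=\theta^{-1}\log(1/\epsilon)$. Lemma~\ref{lem:drift} gives $\avg{WI}\le C\epsilon\log(1/\epsilon)$, and \eqref{eq:bal} yields
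\begin{equation}\label{eq:W}
\avg W\le\frac{\avg{X^2}}{2\epsilon}+C\log\frac1\epsilon .
\end{equation}
Since $X$ is bounded and $\avg\Phi\le C$, \eqref{eq:c1} gives $\avg{|Q|}\le C/\epsilon$.

\emph{Step 3: full diversity.}
Let $U_y=\{i:v_i>y\}$. By \eqref{eq:full},
\[
0=\sum_iH_i(v)-\lambda^*\cdot v=\int_0^1\Big(\sum_iH_i(\one_{U_y})-\lambda^*\cdot\one_{U_y}\Big)dy .
\]
The integrand is nonnegative, so it vanishes for some $y\in(0,1)$. Uniqueness of $v$ gives $v=\one_U$ with $U=U_y$.

Let $\xi(t)$ be the value of $\xi$ in slot $t$; its mean is $-\epsilon$. Under any policy $X(t)\ge\xi(t)$, because a packet can leave $U$ from $i$ only if $S_i\not\subseteq U$. Under D-ORCD, $\E[X-\xi]=\E I$. Both variables are bounded, so $X^2-\xi^2\le C(X-\xi)$, and hence $\avg{X^2}\le\Var\xi+C\epsilon$. The upper bound now follows from \eqref{eq:W} and \eqref{eq:c3}.

\emph{Step 4: the lower bound.}
This is Kingman's argument \cite{Kingman}. Under any policy, $|Q(t)|\ge W(t)\ge W'(t)$, where $W'(0)=0$ and $W'(t+1)=[W'(t)+\xi(t)]^+$. The law of $W'(t)$ increases stochastically to a stationary law with finite moments. In that law, put $\zeta=[-W'-\xi]^+\le n$. Equating first and second moments in consecutive slots gives $\E\zeta=\epsilon$ and
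\[
2\epsilon\,\E W'=\E\xi^2-\E\zeta^2\ge\Var\xi-n\epsilon .
\]
This completes the proof. \qed

\subsection{Proofs for the Canonical Examples}
\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:loop}]
Take an even $T\ge24$ with $(2\lambda_1-2/3)T>10$. Number the cycles $m=1,2,\dots$, and let $Q_i^m$ be the backlog at the start of cycle $m$. With $V_i^0=\infty$, the updates are
\begin{align*}
V_1^m&=\min\big\{\tfrac32(1+Q_1^m),\ 1+Q_1^m+V_2^{m-1}\big\},&
V_2^m&=1+Q_2^m+V_3^{m-1},\\
V_3^m&=\min\big\{1+Q_3^m+V_1^{m-1},\ 3(1+Q_3^m)+V_4^{m-1}\big\},&
V_4^m&=1+Q_4^m+V_3^{m-1}.
\end{align*}
Call an even cycle $m$ \emph{locked} if nodes $2,3,4$ start it empty, node $1$ selects $2$, node $3$ selects $4$, and
\begin{equation}\label{eq:lock}
2\le V_3^m\le\tfrac52m,\qquad V_1^m\ge Q_1^m+V_3^m-2,\qquad V_2^m=V_4^m\ge V_1^m-T-5 .
\end{equation}
Put $h_m=\frac52T+5(m-4)$. For $m\ge4$ we have $h_m\ge2T+12$ and $h_m\ge5m+T+16$.

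In cycles $1,2,3$, node $1$ selects the destination, since $V_2^0=V_2^1=V_2^2=\infty$. With positive probability $(Q_1^2,Q_1^3,Q_1^4)=(T,2T,h_4)$. In that case the updates give
\[
V_1^4=\tfrac52T+\tfrac92,\qquad V_3^4=\tfrac{13}2,\qquad V_2^4=V_4^4=\tfrac32T+\tfrac72,
\]
and cycle $4$ is locked.

Suppose that cycle $m\ge4$ is locked and $Q_1^m\ge h_m$. During it, node $1$ sends $T$ packets to node $2$ and none returns. So $Q_1^m-T\le Q_1^{m+1}\le Q_1^m$, $Q_2^{m+1}=1$, $Q_4^{m+1}\le1$ and $Q_3^{m+1}\ge T-2$. By \eqref{eq:lock},
\[
\tfrac12(1+Q_1^{m+1})<Q_1^m-T-5\le V_2^m,\qquad
V_1^m-V_4^m\le T+5<2(1+Q_3^{m+1}).
\]
Hence in cycle $m+1$, node $1$ selects the destination and node $3$ selects node $1$. Moreover,
\[
V_1^{m+1}>5m+16,\quad V_2^{m+1}=V_3^m+2,\quad
V_3^{m+1}\ge V_1^m+T-1,\quad V_4^{m+1}-V_3^m\in\{1,2\}.
\]
Nodes $2$ and $4$ empty in the first slot of this cycle, and node $3$ returns one packet in each of its $T$ slots. So nodes $2,3,4$ start cycle $m+2$ empty. Node $1$ is never empty during the two cycles. Thus $Q_1^{m+2}-Q_1^m=\chi_m$, where $\chi_m\le2T$ is the number of arrivals in cycles $m$ and $m+1$ minus the number of slots of cycle $m+1$ with $5\in S_1$.

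Suppose also that $Q_1^{m+2}\ge h_{m+2}$. Then $V_2^{m+1}<\frac12(1+Q_1^{m+2})$ and $3+V_4^{m+1}<1+V_1^{m+1}$. So in cycle $m+2$, node $1$ selects $2$, node $3$ selects $4$, and
\[
V_3^{m+2}-V_3^m\in\{4,5\},\quad
V_1^{m+2}=Q_1^{m+2}+V_3^m+3\le V_1^m+2T+5,\quad
V_2^{m+2}=V_4^{m+2}\ge V_1^m+T .
\]
These imply \eqref{eq:lock} for $m+2$, so that cycle is locked.

The variables $\chi_4,\chi_6,\dots$ are i.i.d., independent of the first three cycles, and have mean $(2\lambda_1-2/3)T>10=h_{m+2}-h_m$. A random walk with positive drift stays nonnegative forever with positive probability. So with positive probability, $Q_1^m\ge h_m$ for all even $m\ge4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $B_k$ be the middle term of \eqref{eq:multi} in the advertisement of $b_k$ held by the source. It is the same for both destinations. After a bounded initial period, the entries held by the source satisfy
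\[
\tilde V_{b_k}^{d_k}\ge B_k+\kappa\ell,\qquad
\tilde V_{b_k}^{d_{3-k}}=B_k+\kappa(\ell-1).
\]
Therefore
\[
\big(\tilde V_{b_1}^{d_1}-\tilde V_{b_2}^{d_1}\big)+\big(\tilde V_{b_2}^{d_2}-\tilde V_{b_1}^{d_2}\big)\ge2\kappa>0 .
\]
So in every slot, for at least one destination, the source strictly prefers the relay that reaches it only by a lossy link.

The source forwards each packet in the slot after its arrival. Its entries for $b_1,b_2$ in that slot are independent of this arrival. Hence, in each slot, a packet is committed to a lossy link with probability at least $\nu$. The two lossy links together deliver at most $2/(\ell-1)=4/(D-5)$ packets per slot on average. The mean backlog at time $t$ is thus at least $(\nu-4/(D-5))t-O(1)$.
\end{proof}

\end{document}
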